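# Robust Bayesian Portfolio Optimization beyond Exponential Utility: Classical Solutions and Minimax Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a max-min investor who learns the drift of $d$ risky assets from prices and distrusts the posterior mean. Suppose first that the estimation error is confined, along every path, to uniformly bounded convex sets that are locally Hölder in time and state. For exponential, logarithmic and power utility, and for every prior with finite upper value, we prove that the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation has a classical solution at positive times. Its feedback controls form the unique saddle point. For such sets, this settles the CRRA problem left open by Liang, Liu and Ma (2026).

We then show that their $L^p$ and Wasserstein constraints, imposed under the Bayesian measure, are not equivalent to pathwise constraints. Let $d\ge2$ and $1\le p<2$, and let the utility be exponential or a negative power. Then not trading is the only optimal strategy, for every continuous positive tolerance. Moreover, no saddle point exists unless the zero drift meets the constraint at almost every time. The no-trade conclusion can fail for every $p\ge2$.

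**Keywords**: Robust control, Bayesian learning, CRRA utility, HJBI equation, Wasserstein distance, Minimax gap.

**MSC codes**: 91G10, 93E20, 49L20.

## 1 Introduction

Since Merton (1969), continuous-time portfolio choice has been studied as a control problem whose solution depends strongly on expected returns. These are poorly known, and a Bayesian investor estimates them from prices while she trades; see Karatzas and Zhao (2001) and Bismuth, Guéant and Pu (2019). If she also doubts her estimate, she may evaluate each strategy under the least favourable drift near the posterior mean, in the spirit of Chen and Epstein (2002).

Guan, Jia and Liang (2024) solve this problem for one stock, a Gaussian prior and exponential (CARA) utility. Liang, Liu and Ma (2026) allow several stocks and sub-Gaussian priors. Their Theorems 3.2 and 4.1 give a classical HJBI solution and an optimal feedback pair, again for CARA utility. For constant relative risk aversion (CRRA), they expect only viscosity solutions and possibly ill-defined feedbacks, and they leave the problem open (Remark 2.3 and Section 6). They also state that pathwise, $L^p$ and Wasserstein constraints lead to the same solution.

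In this paper, we solve the CRRA problem under pathwise constraints and show that the other two constraints can have a very different solution. The main difficulty for CRRA utility is that the worst drift depends on the gradient of the value function. The reduced equation is then nonlinear, its coefficients are unbounded, and the value may be infinite. Under $L^p$ and Wasserstein constraints, the difficulty is that the drift may be large on small sets.

We make three contributions.

1. **Pathwise ambiguity.** For bounded, convex, locally Hölder ambiguity sets, we obtain a classical solution and a unique saddle point for CARA and all CRRA utilities, whenever the upper value is finite (Theorems 3.1 and 4.1). The solution is classical for $t>0$, and up to $t=0$ under the moment condition (E) below.
2. **The prior.** For the same sets, no condition on the prior is needed for CARA utility or relative risk aversion above one. For relative risk aversion below one, we find the exact horizon beyond which the value is infinite (Proposition 3.1).
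3. **$L^p$ and Wasserstein ambiguity.** Take CARA utility or relative risk aversion above one. If $d\ge2$ and $p<2$, every continuous positive tolerance stops all trading. There is then a minimax gap unless the zero drift meets the constraint at almost every time. The exponent $2$ is sharp (Theorem 5.1). Thus the verification theorem of Liang et al. (2026) cannot hold for these sets as they are defined there.

Our methods draw on several lines of work. The reduction to a dual minimization over models is due to Quenez (2004) and Schied and Wu (2005). Hernández-Hernández and Schied (2006) solve such a dual problem by PDE methods in a factor model with bounded market price of risk. We follow their dual approach, but use only local estimates. Explosion of the value in Gaussian models without ambiguity is studied by Kim and Omberg (1996), Bismuth et al. (2019) and Gabih, Kondakji and Wunderlich (2022). Section 5 uses an intertwining of the type introduced by Rogers and Pitman (1981), and the stability of diffusions under weak convergence of drifts (Stroock and Varadhan, 1979, Section 11.3).

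Other recent formulations differ from ours. Blanchet, Cheng, Liu and Liu (2025) perturb the prior, and Au (2026) penalizes the law of prices by entropy under a quadratic loss. Bartl, Neufeld and Park (2023) obtain small-radius expansions for $L^p$ balls of coefficients with $p>3$, keeping the probability measure fixed.

Section 2 sets up the model. Section 3 solves the HJBI equation, and Section 4 verifies the saddle point. Section 5 treats the $L^p$ and Wasserstein sets, and Section 6 lists what remains open.

## 2 The Robust Bayesian Problem

This section describes the market, the ambiguity sets and the investor's criterion.

### 2.1 Market and Bayesian Estimator

Fix $T>0$ and let the interest rate be zero. Under $\mathbb P$, prices satisfy
$$dS_t=\operatorname{diag}(S_t)\Sigma^{1/2}\,dY_t,\qquad Y_t=\zeta t+W_t .$$
Here $\Sigma$ is positive definite, $W$ is a standard Brownian motion in $\mathbb R^d$, and $\zeta$ is independent of $W$ with an arbitrary law $\mu$. For each $t$, $Y_t$ is an invertible affine function of $\log S_t$. This is therefore the model of Liang et al. (2026) in normalized coordinates.

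All strategies and drifts are progressively measurable for the augmented filtration $(\mathcal F_t)$ of $Y$. Let $\mathbb Q$ be the measure on $\mathcal F_T$ under which $Y$ is a Brownian motion. Define
$$F(t,y)=\int e^{z\cdot y-|z|^2t/2}\mu(dz),\qquad \mu_{t,y}(dz)=\frac{e^{z\cdot y-|z|^2t/2}}{F(t,y)}\,\mu(dz),\qquad \varphi=\nabla\log F .$$
The function $F$ is smooth for $t>0$. The posterior is $\mu_{t,Y_t}$, its mean is $\beta_t=\varphi(t,Y_t)$, and $d\mathbb P/d\mathbb Q=F(t,Y_t)$ on $\mathcal F_t$.

We call a process $b$ a *drift* if $\int_0^T|b_t|^2dt<\infty$ a.s. and
$$Z^b_t=\mathcal E\Big(\int b\cdot dY\Big)_t=\exp\Big(\int_0^t b_s\cdot dY_s-\frac12\int_0^t|b_s|^2ds\Big)$$
is a $\mathbb Q$-martingale. We write $\mathbb P^b=Z_T^b\,\mathbb Q$, with expectation $\mathbb E^b$. Relative entropy is denoted by $\mathrm{KL}$.

Martingale representation and Itô's formula on $(0,T]$ give $F(t,Y_t)=Z_t^\beta$. Restricting the integral defining $F$ to a ball gives
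$$F(T,y)\ge ce^{-R|y|}\quad\text{for some }c,R>0. \tag{2.1}$$
Localizing $\log Z^\beta$ and applying Jensen's inequality, we obtain, for every prior,
$$\mathbb E^{\mathbb Q}\int_0^T|\beta_t|^2dt\le-2\,\mathbb E^{\mathbb Q}\log F(T,Y_T)<\infty. \tag{2.2}$$

### 2.2 Ambiguity Sets

**Assumption 2.1.** The sets $K(t,y)\subset\mathbb R^d$, for $(t,y)\in[0,T]\times\mathbb R^d$, are compact and convex, contain $0$, and lie in a fixed ball. They are locally Hölder continuous in $(t,y)$ for the Hausdorff distance.

Put $\mathcal B(t,y)=\varphi(t,y)+K(t,y)$. The *pathwise ambiguity set* is
$$\mathcal B_K=\{b:\ b_t\in\mathcal B(t,Y_t)\text{ for }0<t\le T\}.$$
Let $\widehat W=Y-\int\beta\,dt$, a $\mathbb P$-Brownian motion. For $b\in\mathcal B_K$, the ratio
$$\Lambda^b=Z^b_T/Z_T^\beta=\mathcal E\Big(\int(b-\beta)\cdot d\widehat W\Big)_T$$
has a bounded integrand. Hence $b$ is a drift, and each positive or negative $\mathbb P$-moment of $\Lambda^b$ is bounded uniformly over $\mathcal B_K$.

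The set $\{Z^b:b\in\mathcal B_K\}$ is convex. Indeed, $\lambda Z^b+(1-\lambda)Z^{b'}=Z^{b''}$, where $b''$ is the average of $b$ and $b'$ with weights proportional to $\lambda Z^b$ and $(1-\lambda)Z^{b'}$.

**Example 2.1.** Let $K(t)=\{z:\|z\|_i\le\varepsilon_i(t),\ i\le n\}$, with arbitrary norms and nonnegative Hölder tolerances. For $0\ne z\in K(t)$, put $\delta=\max_i|\varepsilon_i(t)-\varepsilon_i(s)|$. Then $(1-\delta/\min_i\varepsilon_i(t))^+z$ belongs to $K(s)$ and lies within $C\delta$ of $z$. So Assumption 2.1 holds. This covers the single- and multiple-constraint feedback sets in Section 5 of Liang et al. (2026).

Next, fix $p\in[1,\infty)$, a norm $\|\cdot\|$, and a continuous function $\varepsilon$ on $[0,T]$ that is positive on $(0,T)$. Examples 2.1 and 2.2 of Liang et al. (2026) are the following sets of Borel feedback drifts $b_t=b(t,Y_t)$:
$$\begin{aligned}
\mathcal B_{W_p}&=\{b:\ W_p(\operatorname{Law}_{\mathbb P}(b_t),\operatorname{Law}_{\mathbb P}(\beta_t))\le\varepsilon(t)\text{ for }0<t\le T\},\\
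\mathcal B_{L^p}&=\{b:\ \mathbb E^{\mathbb P}\|b_t-\beta_t\|^p\le\varepsilon(t)^p\text{ for }0<t\le T\}.
\end{aligned}$$
Here $W_p$ is the Wasserstein distance for $\|\cdot\|$. Clearly $\mathcal B_{L^p}\subset\mathcal B_{W_p}$.

### 2.3 Wealth Dynamics and Criterion

For $\gamma>0$ we consider the following utilities, with risk tolerance $\tau=-U'/U''$.

- CARA: $U(x)=-e^{-\gamma x}$ on $\mathbb R$. We set $q=0$, and $\tau(x)=1/\gamma$.
- CRRA: $U(x)=x^{1-\gamma}/(1-\gamma)$ on $(0,\infty)$, or $U=\log$ if $\gamma=1$. We set $q=1/\gamma$, and $\tau(x)=qx$.

Thus $U$ is bounded above exactly when $q<1$.

Given $x_0>0$, a strategy $\alpha$ with $\int_0^T|\alpha_t|^2dt<\infty$ generates the wealth $X^\alpha=x_0+\int\alpha\cdot dY$. The amounts invested are $\Sigma^{-1/2}\alpha$. We write $\alpha\in\mathcal A$ if $X^\alpha$ is a $\mathbb Q$-supermartingale with values in the domain of $U$.

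Set $J(\alpha,b)=\mathbb E^bU(X_T^\alpha)$, interpreted as $-\infty$ if the negative part is not integrable. For an ambiguity set $\mathcal B$, the robust value and the upper value are
$$V=\sup_{\alpha\in\mathcal A}\inf_{b\in\mathcal B}J(\alpha,b)\ \le\ \overline V=\inf_{b\in\mathcal B}\sup_{\alpha\in\mathcal A}J(\alpha,b).$$

## 3 The Hamilton–Jacobi–Bellman–Isaacs Equation

In Sections 3 and 4, Assumption 2.1 holds and $\mathcal B=\mathcal B_K$. We first study finiteness of the value, then reduce the HJBI equation and solve it.

### 3.1 Fixed Drifts and Finiteness of the Value

Let $\Phi\ge0$ be the strictly convex function on $(0,\infty)$ with $\Phi''(z)=z^{q-2}$ and $\Phi(1)=\Phi'(1)=0$. Explicitly,
$$\Phi(z)=\frac{z^q-1-q(z-1)}{q(q-1)},$$
with $\Phi(z)=z-1-\log z$ for $q=0$ and $\Phi(z)=z\log z-z+1$ for $q=1$. Define
$$\mathcal D(b)=\mathbb E^{\mathbb Q}\Phi(Z_T^b),\qquad \vartheta(r)=\frac{\log(1+q(q-1)r)}{q(q-1)},$$
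with $\vartheta(r)=r$ for $q\in\{0,1\}$. Finally, let $u(x,f)=U(xe^{qf})$ for CRRA utility and $u(x,f)=U(x+f/\gamma)$ for CARA utility.

We begin with the standard complete-market solution.

**Lemma 3.1.** *Let $b$ be a drift with $\mathcal D(b)<\infty$. Then $\sup_\alpha J(\alpha,b)=u(x_0,\vartheta(\mathcal D(b)))$. The maximizer is unique, and its wealth is $\mathbb E^{\mathbb Q}[\xi^b\mid\mathcal F_t]$, where*
$$\xi^b=x_0\frac{(Z_T^b)^q}{\mathbb E^{\mathbb Q}(Z_T^b)^q}\quad(q>0),\qquad \xi^b=x_0+\frac{\log Z_T^b+\mathcal D(b)}{\gamma}\quad(q=0).$$
*If $q\ge1$ and $\mathcal D(b)=\infty$, the supremum is infinite.*

*Proof.* We have $\mathbb E^{\mathbb Q}\xi^b=x_0$, so $\xi^b$ is attainable by martingale representation. Also, $Z_T^bU'(\xi^b)$ is a positive constant $\lambda$. By concavity,
$$Z_T^bU(X_T^\alpha)\le Z_T^bU(\xi^b)+\lambda(X_T^\alpha-\xi^b).$$
Taking $\mathbb Q$-expectations proves optimality, and substitution gives the value. Equality forces $X_T^\alpha=\xi^b$, and the supermartingale $X^\alpha$ is then a martingale. For the last assertion, use the terminal wealth $x_0(Z_T^b\wedge n)^q/\mathbb E^{\mathbb Q}(Z_T^b\wedge n)^q$ and let $n\to\infty$. ∎

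The Bayesian drift provides an upper barrier. Put
$$\bar g(t,y)=\mathbb E^{\mathbb Q}\,\Phi\Big(\frac{F(T,y+Y_{T-t})}{F(t,y)}\Big),$$
so that $\bar g(0,0)=\mathcal D(\beta)$. The ratio is the $\mu_{t,y}$-average of $e^{z\cdot Y_{T-t}-|z|^2(T-t)/2}$. Jensen's and Minkowski's inequalities give, respectively,
$$\bar g(t,y)\le\frac T2\int|z|^2\mu_{t,y}(dz)\qquad(q\le1), \tag{3.1}$$
$$1+q(q-1)\bar g(t,y)\le\Big(\int e^{(q-1)(T-t)|z|^2/2}\mu_{t,y}(dz)\Big)^q\qquad(q>1). \tag{3.2}$$
Let $\eta^*=\sup\{\eta\ge0:\int e^{\eta|z|^2}\mu(dz)<\infty\}\in[0,\infty]$.

**Proposition 3.1.** *The upper value is finite in each of the following cases:*

- *$q<1$, for every prior;*
- *$q=1$ and $\mu$ has a finite second moment;*
- *$q>1$ and $(q-1)T<2\eta^*$.*

*If $q>1$ and $(q-1)T>2\eta^*$, then $V=\infty$.*

*Proof.* If $q<1$, then $\mathcal D(b)<\infty$ for every $b\in\mathcal B_K$. For $q>0$ this follows from $\mathbb E^{\mathbb Q}Z_T^b=1$, and for $q=0$ from (2.2). The other two cases follow from (3.1) and (3.2) at $(0,0)$. Lemma 3.1 then gives $\overline V<\infty$.

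Now suppose $q>1$ and $V<\infty$. Take $\gamma'\in(\gamma,1)$, and put $q'=1/\gamma'$ and $r=(1-\gamma)/(1-\gamma')>1$. By Hölder's inequality,
$$\mathbb E^{\mathbb P}(X_T^\alpha)^{1-\gamma'}\le\big(\mathbb E^b(X_T^\alpha)^{1-\gamma}\big)^{1/r}\big(\mathbb E^{\mathbb P}(\Lambda^b)^{-1/(r-1)}\big)^{(r-1)/r}.$$
Taking the infimum over $b$ shows that the left side is bounded uniformly in $\alpha$. For $\alpha=q'zX^\alpha$ with $z\in\mathbb R^d$, it equals
$$x_0^{1-\gamma'}\int\exp\Big(\frac{(q'-1)T}{2}\big(|z'|^2-|z'-z|^2\big)\Big)\mu(dz').$$
Hence the $\mu$-integrals of $e^{(q'-1)T|z'|^2/2}$ over unit balls are uniformly bounded. Summing over a lattice of such balls gives $2\eta^*\ge(q'-1)T$. Now let $q'\uparrow q$. ∎

For regularity at time zero we use the following condition.

**(E)** $\int e^{\lambda|z|}\mu(dz)<\infty$ for all $\lambda$. If $q>1$, also $(q-1)T<2\eta^*$.

Put $I=[0,T]$ if (E) holds, and $I=(0,T]$ otherwise. Then $\varphi$ is smooth on $I\times\mathbb R^d$. Moreover,
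$$\overline V<\infty\quad\Longrightarrow\quad\bar g\text{ is locally bounded on }I\times\mathbb R^d. \tag{3.3}$$
For $q\le1$, this follows from (3.1). For $q>1$, Proposition 3.1 gives $(q-1)T\le2\eta^*$. When (3.2) is written as a $\mu$-integral, the coefficient of $|z|^2$ is $((q-1)T-qt)/2$, which is below $\eta^*$ for $t\in I$.

### 3.2 Reduction of the HJBI Equation

Write $\nabla$ and $\Delta$ for derivatives in $y$. The Hamiltonian is
$$H^v(\alpha,b)=b\cdot(\alpha v_x+\nabla v)+\tfrac12|\alpha|^2v_{xx}+\alpha\cdot\nabla v_x+\tfrac12\Delta v,$$
and the HJBI equation is
$$v_t+\inf_{b\in\mathcal B(t,y)}\sup_{\alpha\in\mathbb R^d}H^v(\alpha,b)=0,\qquad v(T,x,y)=U(x). \tag{HJBI}$$
Let $\Pi_{\mathcal B(t,y)}$ be the Euclidean projection onto $\mathcal B(t,y)$.

**Lemma 3.2.** *Suppose that $f\in C^{1,2}$ solves*
$$f_t+\tfrac12\Delta f-\tfrac q2|\nabla f|^2+\tfrac12\operatorname{dist}^2\big(-q\nabla f,\mathcal B(t,y)\big)=0,\qquad f(T,\cdot)=0. \tag{3.4}$$
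*Then $v(t,x,y)=u(x,f(t,y))$ solves (HJBI), and $H^v$ has the saddle point*
$$b^*(t,y)=\Pi_{\mathcal B(t,y)}(-q\nabla f),\qquad \alpha^*(t,x,y)=\tau(x)\big(b^*+(q-1)\nabla f\big). \tag{3.5}$$

*Proof.* Direct differentiation gives
$$\tau u_x=-\tau^2u_{xx}=u_f>0,\qquad \tau u_{xf}=u_{ff}=(q-1)u_f.$$
With $\nu=\alpha/\tau+\nabla f$, we obtain
$$v_t+H^v(\alpha,b)=u_f\Big[f_t+\tfrac12\Delta f-\tfrac q2|\nabla f|^2+\nu\cdot(b+q\nabla f)-\tfrac12|\nu|^2\Big].$$
For $b=b^*$, the maximizer is $\nu^*=b^*+q\nabla f$. The projection inequality states that
$$(b-b^*)\cdot\nu^*\ge0\qquad\text{for all }b\in\mathcal B(t,y). \tag{3.6}$$
Thus $(\nu^*,b^*)$ is a saddle point of the bracket, whose value there is zero by (3.4). ∎

### 3.3 Classical Solution

The substitution $f=\vartheta(g)$ removes the quadratic growth in the gradient. It leads to
$$g_t+\tfrac12\Delta g+h(t,y,g,\nabla g)=0,\qquad g(T,\cdot)=0, \tag{3.7}$$
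where
$$h(t,y,r,z)=\min_{b\in\mathcal B(t,y)}\Big\{q\,b\cdot z+\tfrac12|b|^2\big(1+q(q-1)r\big)\Big\}.$$

We use the following linear theory (Ladyženskaja, Solonnikov and Ural'ceva, 1968, Lemma II.3.3 and Sections IV.9–IV.10). Let $\mathcal O$ be the product of $(t_0,T)$ and a ball, and let $\mathcal O'$ be the corresponding cylinder over a smaller concentric ball. Fix $m>d+2$, and consider
$$\chi_t+\tfrac12\Delta\chi+a\cdot\nabla\chi+c\chi=-h_0,\qquad \chi(T,\cdot)=0,$$
with bounded Borel $a,c,h_0$. The constants below depend on $a,c$ only through their bounds.

- **(P1)** With zero lateral data, there is a unique solution in $W^{1,2}_m(\mathcal O)$, of norm at most $C\|h_0\|_\infty$.
- **(P2)** Every solution in $W_m^{1,2}(\mathcal O)$ satisfies $\|\chi\|_{W_m^{1,2}(\mathcal O')}\le C(\|h_0\|_\infty+\|\chi\|_\infty)$.
- **(P3)** The $W_m^{1,2}$ norm controls a Hölder norm of $\chi$ and $\nabla\chi$ on the closed cylinder.
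- **(P4)** If $a=c=0$ and $h_0$ is Hölder, then $\chi_t$ and $\nabla^2\chi$ are Hölder on $\overline{\mathcal O'}$. Their norms are controlled by the Hölder norm of $h_0$ and by $\|\chi\|_\infty$.

**Theorem 3.1 (Existence).** *Let Assumption 2.1 hold, let $U$ be CARA or CRRA, and suppose $\overline V<\infty$. Then (3.7) has a solution $g\in C^{1,2}(I\times\mathbb R^d)$ with $g\ge0$ and $w:=1+q(q-1)g>0$, such that*
$$\mathbb E^{\mathbb Q}[\Phi(Z_T^b)\mid\mathcal F_s]\ge\Phi(Z_s^b)+(Z_s^b)^qg(s,Y_s)\qquad(b\in\mathcal B_K,\ s\in I). \tag{3.8}$$
*The function $f=\vartheta(g)$ solves (3.4), and $v=u(x,f)$ is a classical solution of (HJBI) for $t\in I$.*

*Proof.* **Step 1: Bounded cylinders.** Let $\mathcal O_n=(t_n,T)\times\{|y|<n\}$, where $t_n=0$ under (E) and $t_n=T/(n+1)$ otherwise.

For $(t,y)$ in a compact subset of $I\times\mathbb R^d$, the function $h$ is uniformly Lipschitz in $(r,z)$. It is also Hölder in $(t,y)$, locally uniformly in $(r,z)$. Taking difference quotients, we can write, for any $\chi$,
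$$h(t,y,\chi,\nabla\chi)=h_0+a\cdot\nabla\chi+c\chi,\qquad h_0=h(t,y,0,0)\ge0. \tag{3.9}$$
The Borel coefficients $a,c$ have local bounds that do not depend on $\chi$.

Consider the Banach space of functions $\chi$ such that $\chi$ and $\nabla\chi$ are continuous on $\overline{\mathcal O_n}$. Let $\mathcal T\chi$ solve
$$(\partial_t+\tfrac12\Delta)\mathcal T\chi=-h(t,y,\chi,\nabla\chi)$$
with zero terminal and lateral data. By (P1) and (P3), $\mathcal T$ is continuous and compact. By (3.9) and (P1), the solutions of $\chi=\lambda\mathcal T\chi$, $0\le\lambda\le1$, form a bounded set. Schaefer's fixed point theorem gives a fixed point $g_n$.

By (P3) and (P4), $g_n$ is a classical solution away from the lateral boundary. The maximum principle and (3.9) give $g_n\ge0$. We extend $g_n$ by zero for $|y|\ge n$.

**Step 2: A submartingale inequality.** Fix $s\ge t_n$ and $b\in\mathcal B_K$, and write $Z=Z^b$. Put $\sigma_n=\inf\{t\ge s:|Y_t|\ge n\}\wedge T$. On $[s,\sigma_n)$, the process $\Phi(Z_t)+Z_t^qg_n(t,Y_t)$ has $\mathbb Q$-drift
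$$Z_t^q\Big[\partial_tg_n+\tfrac12\Delta g_n+q\,b_t\cdot\nabla g_n+\tfrac12|b_t|^2\big(1+q(q-1)g_n\big)\Big]\ge0. \tag{3.10}$$
On this interval $b$, $g_n$ and $\nabla g_n$ are bounded. Conditionally on $\mathcal F_s$, the stochastic integral is therefore a true martingale. The process is continuous up to $\sigma_n$, where $g_n$ vanishes. With Jensen's inequality, this gives
$$\Phi(Z_s)+Z_s^qg_n(s,Y_s)\le\mathbb E^{\mathbb Q}[\Phi(Z_{\sigma_n})\mid\mathcal F_s]\le\mathbb E^{\mathbb Q}[\Phi(Z_T)\mid\mathcal F_s]. \tag{3.11}$$
The same calculation, started from $Y_s=y$ and $Z_s=1$ with $b_t=\varphi(t,Y_t)$, gives $g_n\le\bar g$.

**Step 3: Passage to the limit.** By (3.3), the functions $g_n$ are locally bounded, uniformly in $n$. Apply (P2) using (3.9), and then (P3) and (P4). A subsequence converges in $C^{1,2}$ on compact subsets of $I\times\mathbb R^d$ to a solution $g$ of (3.7), with $0\le g\le\bar g$. Passing to the limit in (3.11) gives (3.8).

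If $q\notin(0,1)$, then $w\ge1$. If $0<q<1$, then
$$w\ge1+q(q-1)\bar g=\mathbb E^{\mathbb Q}\Big(\frac{F(T,y+Y_{T-t})}{F(t,y)}\Big)^q>0.$$
Thus $f=\vartheta(g)$ is well defined, and
$$g_t=wf_t,\qquad \nabla g=w\nabla f,\qquad \Delta g=w\big(\Delta f+q(q-1)|\nabla f|^2\big).$$
Dividing (3.7) by $w$ and completing the square gives (3.4). The same calculation shows that the minimum defining $h(t,y,g,\nabla g)$ is attained at $b^*(t,y)$. Lemma 3.2 completes the proof. ∎

## 4 Verification Theorem and Optimal Strategy

We now show that the feedbacks (3.5) solve the original game. The proof needs no global bound on $\nabla f$.

**Theorem 4.1 (Verification theorem).** *Let Assumption 2.1 hold, let $U$ be CARA or CRRA, and suppose $\overline V<\infty$. Take $f$ from Theorem 3.1. Then the continuous feedbacks (3.5) define $\alpha^*\in\mathcal A$ and $b^*\in\mathcal B_K$, and*
$$J(\alpha,b^*)\le J(\alpha^*,b^*)\le J(\alpha^*,b)\qquad\text{for all }\alpha\in\mathcal A,\ b\in\mathcal B_K.$$
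*This saddle point is unique up to $dt\otimes\mathbb P$-null sets. Moreover,*
$$V=\overline V=u\big(x_0,\vartheta(\mathcal D(b^*))\big),$$
*and this number equals $v(0,x_0,0)$ under (E).*

*Proof.* The projection in (3.5) is continuous in both the point and the set. Hence $b^*(t,Y_t)$ belongs to $\mathcal B_K$. Write $Z^*=Z^{b^*}$.

**Step 1: The drift $b^*$ minimizes $\mathcal D$.** Let $b\in\mathcal B_K$ and $s\in I$. Let $b^s$ equal $b$ on $[0,s]$ and $b^*$ afterwards. By the calculation in (3.10), the nonnegative process $\Phi(Z_t^{b^s})+(Z_t^{b^s})^qg(t,Y_t)$ has zero drift on $[s,T]$. Conditional Fatou and (3.8) give
$$\mathbb E^{\mathbb Q}[\Phi(Z_T^{b^s})\mid\mathcal F_s]=\Phi(Z_s^b)+(Z_s^b)^qg(s,Y_s). \tag{4.1}$$
Another use of (3.8) yields $\mathcal D(b^s)\le\mathcal D(b)$.

As $s\downarrow0$, we have $Z_T^{b^s}=Z_s^bZ_T^*/Z_s^*\to Z_T^*$ a.s. Fatou's lemma gives $\mathcal D(b^*)\le\mathcal D(b)$. This minimum is finite: for $q<1$ by the proof of Proposition 3.1, and for $q\ge1$ by Lemma 3.1 and $\overline V<\infty$. Under (E), (4.1) with $s=0$ gives $\mathcal D(b^*)=g(0,0)$.

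**Step 2: The best response to $b^*$ is $\alpha^*$.** Taking $b=b^*$ in (4.1) gives, for $t>0$,
$$\mathbb E^{\mathbb Q}[(Z_T^*)^q\mid\mathcal F_t]=(Z_t^*)^qw(t,Y_t). \tag{4.2}$$
For $q\in\{0,1\}$ this identity is trivial. For $q=0$, (4.1) instead gives $\mathbb E^{\mathbb Q}[\log Z_T^*\mid\mathcal F_t]=\log Z_t^*-f(t,Y_t)$.

Put $w_0=\mathbb E^{\mathbb Q}(Z_T^*)^q$. The optimal wealth in Lemma 3.1 is therefore
$$X_t^*=\frac{x_0}{w_0}(Z_t^*)^qw(t,Y_t)\quad(q>0),\qquad X_t^*=x_0+\frac{\log Z_t^*-f(t,Y_t)+\mathcal D(b^*)}{\gamma}\quad(q=0).$$
Since $\nabla w/w=q(q-1)\nabla f$, Itô's formula identifies its integrand on $(0,T]$ as $\alpha^*(t,X_t^*,Y_t)$. Lemma 3.1 now gives admissibility, the left saddle inequality and the formula for $J(\alpha^*,b^*)$.

**Step 3: The right saddle inequality for $q\ne1$.** Define $\widetilde{\mathbb P}=w_0^{-1}(Z_T^*)^q\,\mathbb Q$. By (4.2) and Girsanov's theorem,
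$$dY_t=\big(b_t^*+(q-1)\nu_t^*\big)dt+d\widetilde W_t,$$
where $\nu^*=b^*+q\nabla f$ and $\widetilde W$ is a $\widetilde{\mathbb P}$-Brownian motion. For $b\in\mathcal B_K$, it follows that
$$\frac{Z_T^b}{Z_T^*}=\mathcal E\Big(\int(b-b^*)\cdot d\widetilde W\Big)_T\exp\Big((q-1)\int_0^T(b_t-b_t^*)\cdot\nu_t^*\,dt\Big).$$
The first factor has mean one because $b-b^*$ is bounded. The integral in the second factor is nonnegative by (3.6). Hence $\mathbb E^{\widetilde{\mathbb P}}[Z_T^b/Z_T^*]$ is at least one if $q>1$, and at most one if $q<1$.

Now $U(X_T^*)=c(Z_T^*)^{q-1}$, where the constant $c$ has the sign of $q-1$. Consequently,
$$J(\alpha^*,b)=cw_0\,\mathbb E^{\widetilde{\mathbb P}}[Z_T^b/Z_T^*]\ge cw_0=J(\alpha^*,b^*).$$

**Step 4: The right saddle inequality for $q=1$.** By Step 1, $\mathbb P^{b^*}$ minimizes $\mathrm{KL}(\cdot\,|\,\mathbb Q)$ over a convex set, and the minimum is finite. Theorem 2.2 of Csiszár (1975) states that every member $\mathbb P^b$ of the set then satisfies
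$$\mathrm{KL}(\mathbb P^b|\mathbb Q)\ge\mathrm{KL}(\mathbb P^b|\mathbb P^{b^*})+\mathrm{KL}(\mathbb P^{b^*}|\mathbb Q).$$
Since $b-b^*$ is bounded, $\log(Z_T^b/Z_T^*)$ is $\mathbb P^b$-integrable. Using $X_T^*=x_0Z_T^*$, we get
$$J(\alpha^*,b)=\log x_0+\mathrm{KL}(\mathbb P^b|\mathbb Q)-\mathrm{KL}(\mathbb P^b|\mathbb P^{b^*})\ge J(\alpha^*,b^*).$$

**Step 5: Uniqueness.** Let $(\alpha,b)$ be another saddle point. Then $J(\alpha,b^*)\ge V$, so $\alpha=\alpha^*$ by Lemma 3.1. Also $\sup_{\alpha'}J(\alpha',b)=V$, so $\mathcal D(b)=\mathcal D(b^*)$. The set of densities is convex and $\Phi$ is strictly convex. Hence $Z_T^b=Z_T^*$, and $b=b^*$. ∎

Since $b^*$ is a feedback of $(t,Y_t)$, the pair remains a saddle point when only feedback drifts are allowed.

**Remark 4.1.** For CARA utility, Liang et al. (2026) use the strategies with $\mathbb E^{\mathbb P}\int_0^T|\alpha_t|^2dt<\infty$. By (2.1) and the Cauchy–Schwarz inequality, these satisfy $\mathbb E^{\mathbb Q}\langle X^\alpha\rangle_T^{1/2}<\infty$, so they belong to $\mathcal A$.

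Conversely, let the prior be sub-Gaussian, that is, $\eta^*>0$. The estimate behind (3.2) gives $F(T,Y_T)\in L^r(\mathbb Q)$ for some $r>1$. By the Burkholder–Davis–Gundy and Hölder inequalities, their class then contains the replicating strategy of every claim with all $\mathbb Q$-moments. This includes our CARA optimizer, because $Z_T^*$ and $1/Z_T^*$ are $\mathbb Q$-integrable by (2.1) and the moment bounds for $\Lambda^{b^*}$.

Thus the case $q=0$ recovers their result for pathwise sets. The worst drift is $\Pi_{\mathcal B(t,y)}(0)$; the scalar factor preceding the arg min in their formula should be omitted.

## 5 The $L^p$ and Wasserstein Ambiguity Sets

Liang et al. (2026, Section 3.2.2) identify $\mathcal B_{L^p}$ and $\mathcal B_{W_p}$ with the feedbacks satisfying $\|b(t,y)-\varphi(t,y)\|\le\varepsilon(t)$ everywhere. This pointwise bound implies both constraints, but the converse fails. In this section we show that the difference changes the value and the optimal strategy.

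### 5.1 $L^p$ Ambiguity: Randomized Feedback Drifts

We attract two coordinates of $Y$ to a lattice of small discs, and move the lattice along a random path. For each path, the resulting drift is a feedback that is close to $\beta$ in $L^p$. After averaging over the path, $Y$ is nearly a driftless Brownian motion.

Let $d\ge2$, and let $\iota:\mathbb R^d\to\mathbb R^2$ select the first two coordinates. Let $\mathbb T=\mathbb R^2/\ell\mathbb Z^2$, with Lebesgue measure normalized to mass one. On an auxiliary space with measure $\mathbb Q'$, let $\Gamma=\Gamma_0+W'$ be a Brownian motion on $\mathbb T$ with uniform starting point. Put
$$\mathbb M=\mathbb Q\otimes\mathbb Q',\qquad \xi_t=\iota Y_t-\Gamma_t\in\mathbb T.$$

**Lemma 5.1.** *Let the function $\psi>0$ and the vector field $a$ be smooth on $[0,T]\times\mathbb T$, with*
$$\psi(0,\cdot)=1,\qquad \partial_t\psi+\operatorname{div}(\psi a)=0.$$
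*Put $\rho=\nabla\log\psi$ and*
$$\widetilde{\mathbb M}=\mathcal E\Big(\int\rho(t,\xi_t)\cdot d(\iota Y_t)-\int a(t,\xi_t)\cdot dW'_t\Big)_T\,\mathbb M.$$
*Under $\widetilde{\mathbb M}$, the process $Y$ has law $\mathbb Q$. For each $t$, the variable $\xi_t$ has density $\psi(t,\cdot)$ and is independent of $(Y_s)_{s\le t}$.*

*Proof.* Under $\widetilde{\mathbb M}$, the processes $B=Y-\int\iota^\top\rho\,ds$ and $B'=W'+\int a\,ds$ are independent Brownian motions. The variable $\xi_0$ is uniform, and
$$d\xi=(\rho+a)\,ds+\iota\,dB-dB'.$$
Fix $t$, a smooth deterministic $\lambda:[0,t]\to\mathbb R^d$, and a smooth $\chi_0\ge0$ on $\mathbb T$. Let $\chi$ be the smooth solution of the linear equation
$$\partial_s\chi+\Delta\chi+(\rho+a+\iota\lambda)\cdot\nabla\chi+(\iota\lambda\cdot\rho)\chi=0,\qquad \chi(t,\cdot)=\chi_0.$$
By Itô's formula, $Z_s^\lambda\chi(s,\xi_s)$ is an $\widetilde{\mathbb M}$-martingale. Since $\psi\rho=\nabla\psi$,
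$$\frac d{ds}\int_{\mathbb T}\chi\psi=\int_{\mathbb T}\chi\big(\partial_s\psi+\operatorname{div}(\psi a)\big)-\int_{\mathbb T}\operatorname{div}\big(\psi\nabla\chi+\psi\chi\,\iota\lambda\big)=0.$$
It follows that
$$\mathbb E^{\widetilde{\mathbb M}}[Z_t^\lambda\chi_0(\xi_t)]=\int_{\mathbb T}\chi(0,\cdot)=\mathbb E^{\mathbb Q}[Z_t^\lambda]\int_{\mathbb T}\chi_0\,\psi(t,\cdot).$$
The linear functionals $\int_0^t\lambda\cdot dY$ generate $\sigma(Y_s:s\le t)$. Uniqueness of Laplace transforms therefore identifies the joint law. ∎

**Proposition 5.1.** *Let $d\ge2$ and $1\le p<2$. For every prior and every $\mathcal F_T$-measurable $G$ that is bounded above,*
$$\inf_{b\in\mathcal B_{L^p}}\mathbb E^bG\le\mathbb E^{\mathbb Q}G.$$

*Proof.* **Step 1: Construction.** Fix $0<\kappa<\min(1,T/4)$ and $N>0$. Choose a smooth $\omega:[0,T]\to[0,1-\kappa]$ that vanishes outside $[\kappa,T-\kappa]$ and equals $1-\kappa$ on $[2\kappa,T-2\kappa]$. For small $\delta>0$, set
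$$\ell=\delta^{(2-p)/4}.$$
Then $\ell\to0$ and $\delta/\ell\to0$ as $\delta\to0$. Constants $C$ below may depend on $\kappa$ and $N$, but not on $\delta$.

Let $k(x)=c\exp(-1/(1-|x|^2))\mathbf 1_{|x|<1}$ be a probability density on $\mathbb R^2$. Let $D\subset\mathbb T$ be the disc of radius $\delta$ about zero. Then $k_\delta(\xi)=(\ell/\delta)^2k(\xi/\delta)$ is a probability density on $\mathbb T$ that vanishes outside $D$. Solve $\Delta\Theta=1-k_\delta$ on $\mathbb T$, and put
$$\psi=1-\omega+\omega k_\delta\ge\kappa,\qquad a=\omega'\nabla\Theta/\psi,\qquad \rho=\nabla\log\psi.$$
These functions satisfy the assumptions of Lemma 5.1. For each continuous path $\Gamma$, define
$$b^\Gamma(t,y)=\iota^\top\rho(t,\iota y-\Gamma_t)+\varphi(t,y)\Big(1-\mathbf 1_{\{\kappa\le t\le T-\kappa,\ |\varphi(t,y)|\le N,\ \iota y-\Gamma_t\in D\}}\Big).$$
The difference $b^\Gamma-\varphi$ is bounded, so $b^\Gamma$ is a feedback drift.

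**Step 2: Every $b^\Gamma$ satisfies the constraint.** On the open unit disc, $|\nabla\log k|\le2\log^2(c/k)$. Put $M=c\ell^2/(\kappa\delta^2)$, which exceeds $e^2$ for small $\delta$. Since $s\log^2s$ increases on $(0,e^{-2})$,
$$|\rho|\le\frac2\delta\sup_{0<s<1}\big\{\min(1,Ms)\log^2s\big\}\mathbf 1_D\le\frac{2\log^2M}{\delta}\mathbf 1_D.$$
Hence $b^\Gamma=\varphi$ for $t\notin[\kappa,T-\kappa]$, while on that interval
$$\|b^\Gamma(t,y)-\varphi(t,y)\|\le C\delta^{-1}\log^2(1/\delta)\,\mathbf 1_D(\iota y-\Gamma_t).$$

A unimodal density $\phi$ on $\mathbb R$ satisfies $\sum_j\phi(x+\ell j)\le\ell^{-1}+\max\phi$. Given $\zeta$, the vector $\iota Y_t$ has independent Gaussian coordinates of variance $t$ under $\mathbb P$. Thus, for every $x\in\mathbb T$ and $t\ge\kappa$,
$$\mathbb P(\iota Y_t-x\in D)\le\pi\delta^2\big(\ell^{-1}+(2\pi t)^{-1/2}\big)^2\le C\delta^2\ell^{-2}.$$
Uniformly in $\Gamma$ and $t\in[\kappa,T-\kappa]$, we obtain
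$$\mathbb E^{\mathbb P}\|b_t^\Gamma-\beta_t\|^p\le C\delta^{1-p/2}\log^{2p}(1/\delta)\longrightarrow0.$$
The tolerance has a positive minimum on this interval. Therefore, for small $\delta$, every $b^\Gamma$ belongs to $\mathcal B_{L^p}$.

**Step 3: The field $a$ has small energy.** The Fourier transform of $k$ satisfies $|\hat k(x)|\le\min(1,C/|x|)$. By Parseval's identity,
$$\int_0^T\!\!\int_{\mathbb T}|a|^2\psi\le C\int_{\mathbb T}|\nabla\Theta|^2=C\sum_{j\in\mathbb Z^2\setminus\{0\}}\frac{\ell^2|\hat k(2\pi\delta j/\ell)|^2}{4\pi^2|j|^2}\le C\ell^2\log(\ell/\delta). \tag{5.1}$$
The right side tends to zero with $\delta$.

**Step 4: The mixture is close to $\mathbb Q$.** On the product space, let $\mathbb M_1=Z_T^{b^\Gamma}\mathbb M$. Since $Y$ and $\Gamma$ are independent under $\mathbb M$, the $Y$-marginal of $\mathbb M_1$ is
$$\overline{\mathbb P}=\int\mathbb P^{b^\Gamma}\,\mathbb Q'(d\Gamma).$$
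With $B,B'$ as in Lemma 5.1,
$$\log\frac{d\widetilde{\mathbb M}}{d\mathbb M_1}=\int_0^T(\iota^\top\rho-b^\Gamma)\cdot dB-\int_0^Ta\cdot dB'+\frac12\int_0^T\big(|b^\Gamma-\iota^\top\rho|^2+|a|^2\big)dt.$$
We have $|b^\Gamma-\iota^\top\rho|\le|\beta|$. By Lemma 5.1 and (2.2), both stochastic integrals have mean zero under $\widetilde{\mathbb M}$.

Under $\widetilde{\mathbb M}$, for $t\in[2\kappa,T-2\kappa]$, the event $\{\xi_t\notin D\}$ is independent of $Y_t$ and has probability at most $\kappa$. Relative entropy decreases when we pass to marginals. Using (5.1), we find
$$2\,\mathrm{KL}(\mathbb Q|\overline{\mathbb P})\le C\ell^2\log(\ell/\delta)+\mathbb E^{\mathbb Q}\int_0^T|\beta_t|^2\Big(\mathbf 1_{t\notin[2\kappa,T-2\kappa]}+\mathbf 1_{|\beta_t|>N}+\kappa\Big)dt.$$
By (2.2), the last term is arbitrarily small for small $\kappa$ and large $N$. Fix these parameters, and then take $\delta$ small. By Pinsker's inequality, $\overline{\mathbb P}$ can be made arbitrarily close to $\mathbb Q$ in total variation.

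For bounded $G$, the claim follows from $\inf_b\mathbb E^bG\le\mathbb E^{\overline{\mathbb P}}G$. In general, apply this to $G\vee(-n)$ and use monotone convergence. ∎

### 5.2 Wasserstein Ambiguity: Rearranged Feedback Drifts

The Wasserstein constraint also allows the values of the estimator to be rearranged across states. This works in every dimension and for every finite $p$.

**Proposition 5.2.** *Suppose that $\mu$ has a finite $p$-th moment and mean $\bar z$. Let $\bar b$ be deterministic and continuous, with $\|\bar b(t)-\bar z\|<\varepsilon(t)$ on $[0,T]$. Then, for every $\mathcal F_T$-measurable $G$ that is bounded above,*
$$\inf_{b\in\mathcal B_{W_p}}\mathbb E^bG\le\mathbb E^{\bar b}G.$$

*Proof.* Choose a Borel map $(z_1,z_2):[0,1)\to\mathbb R^{2d}$ that sends Lebesgue measure to $\mu\otimes\mathcal N(0,\mathrm{Id})$. For $t>0$, the function
$$A(t,s)=\varphi\big(t,tz_1(s)+\sqrt t\,z_2(s)\big)$$
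has, in $s$, the $\mathbb P$-law of $\beta_t$. Put $A_N=A\mathbf 1_{\|A\|\le N}$ and
$$\widetilde A(t,s)=A_N(t,s)-\int_0^1A_N(t,r)\,dr+\bar b(t).$$
Since $A(t,\cdot)$ has mean $\bar z$,
$$\|\widetilde A(t,\cdot)-A(t,\cdot)\|_{L^p}\le2\|A_N(t,\cdot)-A(t,\cdot)\|_{L^p}+\|\bar b(t)-\bar z\|.$$
The family $\|\beta_t\|^p$ is uniformly $\mathbb P$-integrable, because $\beta_t=\mathbb E^{\mathbb P}[\zeta\mid\mathcal F_t]$. We can therefore fix $N$ so that the right side is at most $\varepsilon(t)$ for all $t>0$.

Let $\Psi_t$ be the $\mathbb P$-distribution function of $Y_t^1$, a diffeomorphism from $\mathbb R$ onto $(0,1)$. For integers $n\ge1$, define
$$b^n(t,y)=\widetilde A\big(t,\ n\Psi_t(y^1)\bmod1\big).$$
The variable $n\Psi_t(Y_t^1)\bmod1$ is uniform under $\mathbb P$, so $b^n\in\mathcal B_{W_p}$. The functions $b^n$ are uniformly bounded. By periodic averaging, $b^n(t,\cdot)\to\bar b(t)$ weakly-* in $L^\infty$ for each $t>0$.

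For $r<t$, integration against the heat kernel gives $\mathbb E^{\mathbb Q}[b_t^n-\bar b(t)\mid\mathcal F_r]\to0$. Let $\lambda$ be bounded and deterministic. Expanding the square and using dominated convergence, we get
$$\int_0^T\lambda(t)\cdot(b_t^n-\bar b(t))\,dt\longrightarrow0\quad\text{in }L^2(\mathbb Q).$$
These integrals are uniformly bounded, and the densities $Z_T^{b^n+\lambda}$ are bounded in $L^2(\mathbb Q)$. Hence
$$\mathbb E^{\mathbb Q}[Z_T^{b^n}Z_T^\lambda]=\mathbb E^{\mathbb Q}\big[Z_T^{b^n+\lambda}e^{\int_0^T\lambda\cdot b^n\,dt}\big]\longrightarrow e^{\int_0^T\lambda\cdot\bar b\,dt}=\mathbb E^{\mathbb Q}[Z_T^{\bar b}Z_T^\lambda].$$
The variables $Z_T^\lambda$ span a dense subspace of $L^2(\mathbb Q)$. Thus the bounded sequence $Z_T^{b^n}$ converges weakly to $Z_T^{\bar b}$. This proves the claim for bounded $G$, and truncation gives the general case. ∎

### 5.3 The Value and the Minimax Gap

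**Theorem 5.1.** *Let $U$ be CARA, or CRRA with $\gamma>1$. Let $1\le p<\infty$, let $\varepsilon$ be continuous on $[0,T]$ and positive on $(0,T)$, and let $\mathcal B$ be $\mathcal B_{L^p}$ or $\mathcal B_{W_p}$.*

*(i) If $d\ge2$ and $p<2$, then for every prior $V=U(x_0)$, and $\alpha=0$ is the only optimal strategy.*

*(ii) Let $\mathcal B=\mathcal B_{W_p}$, and let $\mu$ have a finite $p$-th moment and mean $\bar z$. For every $\bar b$ as in Proposition 5.2, $V$ is at most the Merton value for that known drift:*
$$V\le u\Big(x_0,\tfrac12\int_0^T|\bar b(t)|^2dt\Big).$$
*If $\|\bar z\|<\min_{[0,T]}\varepsilon$, the conclusion of (i) holds for every $d$ and $p$.*

*(iii) If $\mathbb E^{\mathbb P}\|\beta_t\|^p>\varepsilon(t)^p$ on a set of times of positive measure, then $\overline V>U(x_0)$. In the no-trade cases of (i) and (ii), there is then no saddle point.*

*(iv) Let $p\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $\mu$ have a finite second moment and mean $\bar z$. Put $r(t)=\varepsilon(t)$ for $\mathcal B_{L^p}$, and $r(t)=\varepsilon(t)+2(\mathbb E^{\mathbb P}|\beta_t-\bar z|^2)^{1/2}$ for $\mathcal B_{W_p}$. Then*
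$$\int_0^Tr(t)^2dt<\mathbb E^{\mathbb P}\int_0^T|\beta_t|^2dt\quad\Longrightarrow\quad V>U(x_0).$$

*Proof.* (i) Proposition 5.1 and Jensen's inequality give
$$\inf_{b\in\mathcal B}J(\alpha,b)\le\mathbb E^{\mathbb Q}U(X_T^\alpha)\le U(x_0).$$
The last inequality is strict unless $X_T^\alpha=x_0$ a.s., which forces $\alpha=0$. The zero strategy attains $U(x_0)$.

(ii) Proposition 5.2 gives $\inf_bJ(\alpha,b)\le J(\alpha,\bar b)$. Apply Lemma 3.1, noting that $\vartheta(\mathcal D(\bar b))=\frac12\int_0^T|\bar b|^2dt$. If $\|\bar z\|<\min\varepsilon$, take $\bar b=0$ and argue as in (i).

For the remaining parts, let $0\le G\le1$ and $0<\lambda\le x_0/2$. The claim $x_0+\lambda(G-\mathbb E^{\mathbb Q}G)$ is replicated by some $\alpha\in\mathcal A$. Taylor's formula gives
$$J(\alpha,b)\ge U(x_0)+\lambda U'(x_0)\big(\mathbb E^bG-\mathbb E^{\mathbb Q}G\big)-C\lambda^2, \tag{5.2}$$
where $C$ does not depend on $G$, $\lambda$ or $b$.

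(iii) Suppose that $b^n\in\mathcal B$ and $\sup_\alpha J(\alpha,b^n)\to U(x_0)$. Use (5.2) with $G=\mathbf 1_{\{Z_T^{b^n}>1\}}$, let $n\to\infty$, and then let $\lambda\downarrow0$. This gives $Z_T^{b^n}\to1$ in $L^1(\mathbb Q)$.

By Doob's inequality, $Z^{b^n}\to1$ uniformly in probability. The quadratic variations of these continuous martingales then tend to zero in probability, and so does $\int_0^T|b_t^n|^2dt$. Along a subsequence, $b^n\to0$ holds $dt\otimes\mathbb P$-a.e. Since $\mathcal B\subset\mathcal B_{W_p}$ and $W_p$ is weakly lower semicontinuous, we get $\mathbb E^{\mathbb P}\|\beta_t\|^p\le\varepsilon(t)^p$ for almost every $t$. This contradicts the hypothesis.

(iv) Every $b\in\mathcal B$ satisfies $\|b_t-\beta_t\|_{L^2(\mathbb P)}\le r(t)$. In the Wasserstein case, this follows from
$$\|b_t-\bar z\|_{L^2(\mathbb P)}=W_2(\operatorname{Law}_{\mathbb P}(b_t),\delta_{\bar z})\le\varepsilon(t)+\|\beta_t-\bar z\|_{L^2(\mathbb P)}.$$
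Hence $\mathrm{KL}(\mathbb P|\mathbb P^b)\le\frac12\int_0^Tr^2dt$. Let $G_n=(F(T,Y_T)\wedge n)\vee n^{-1}$. By Jensen's inequality,
$$\mathbb E^bG_n\ge\exp\Big(\mathbb E^{\mathbb P}\log G_n-\frac12\int_0^Tr^2dt\Big).$$
As $n\to\infty$, we have $\mathbb E^{\mathbb P}\log G_n\to\frac12\mathbb E^{\mathbb P}\int_0^T|\beta_t|^2dt$ and $\mathbb E^{\mathbb Q}G_n\to1$. Thus $\inf_b\mathbb E^bG_n>\mathbb E^{\mathbb Q}G_n$ for some $n$. Apply (5.2) to $G_n/n$ with small $\lambda$. ∎

**Example 5.1 (Sharpness of the exponent).** Let $d\ge2$ and $\mu=\delta_z$. Use the Euclidean norm and a constant tolerance $0<\varepsilon<|z|$. For both ambiguity sets and the utilities of Theorem 5.1,
$$V=U(x_0)<\overline V\quad\text{if }1\le p<2,\qquad V>U(x_0)\quad\text{if }p\ge2.$$

**Remark 5.1.** The strategies used in (5.2) replicate bounded claims. By Remark 4.1, for CARA utility and sub-Gaussian priors, Theorem 5.1 also holds with the strategy class of Liang et al. (2026).

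## 6 Conclusion

Under pathwise ambiguity satisfying Assumption 2.1, the robust Bayesian problem has a classical solution at positive times and a unique saddle point for CARA and all CRRA utilities, provided the upper value is finite. The worst drift is the projection of $-q\nabla f$ onto the ambiguity set.

Constraints on moments or marginal laws behave differently. For CARA utility or $\gamma>1$, with at least two assets and $p<2$, any continuous positive tolerance eliminates trading. Outside the no-trade cases of Theorem 5.1, we have not determined the exact value for these constraints. Their analysis for utilities unbounded above also remains open, as does classical regularity under pathwise ambiguity for general concave utilities.
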